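# THE RISK OF LOCAL LIKELIHOOD DENSITY ESTIMATORS WHEN THE BANDWIDTH IS LARGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park, Lee, Kim, Park and Eguchi (2006) expanded the risk of a linear approximation to the local likelihood density estimator. We expand the risk of the estimator itself, relative to that of maximum likelihood. For smooth regular models, non-random bandwidths and loss measured on a compact set, the expansion is uniform over bandwidths bounded away from zero and over a fixed neighborhood of the model. It contains a term of order $n^{-2}h^{-2}$ that the linear approximation misses. Under a nondegeneracy condition, this term decides the comparison when the true density is within $o(n^{-1})$ of the model. If it is negative, the best large bandwidth has order $n^{1/2}$ and lowers the risk by an amount of order $n^{-3}$. If it is positive, any gain is smaller than every power of $n^{-1}$. Both cases occur in the normal location model.

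*Key words and phrases.* Density estimation, local likelihood, large bandwidth, higher order risk, model misspecification.

## 1. Introduction

A local likelihood density estimator fits a parametric model near each point, using a kernel $K$ and a bandwidth $h$. Different versions were proposed by Copas (1995), Loader (1996) and Hjort and Jones (1996). Eguchi and Copas (1998) placed them in one class, indexed by a function $\xi$, and found that a large finite bandwidth can improve on maximum likelihood when the model is slightly wrong. Park, Kim and Jones (2002) studied the class for small $h$. Related localized estimators are treated by Suzuki (2009) on manifolds and by Naito and Penev (2021) in regression.

The closest earlier work is Park, Lee, Kim, Park and Eguchi (2006). Suppose that the true density is at distance of order $n^{-(1+\alpha)/2}$ from the model, and put $t=\kappa_2h^{-2}$, where $\kappa_2$ is a kernel constant. Their Theorems 1 and 2 give the approximation
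$$
\nu_0+\frac{\tau_0}{n}-t\Big(\nu_1+\frac{\tau_1}{n}\Big)+\frac{t^2\tau_2}{n}\tag{1.1}
$$
to the mean integrated squared error of a *linearization* of the estimator. They inferred that the optimal bandwidth has order $n^{\alpha/2}$ for $0<\alpha<1$ and $n^{(1+\alpha)/4}$ for $\alpha\ge1$, and that nothing is gained when the model is true. They also recommended large bandwidths for a range of negative $\alpha$. They left open whether $\nu_1n+\tau_1$ is always positive.

These conclusions do not automatically pass to the estimator. The bound on the linearization error includes a term $O_p(n^{-1}\log n)$ that does not decrease with $h$. Its product with the estimation error, of order $n^{-1/2}$, exceeds the predicted gain once $\alpha\ge1/4$.

In this paper we treat the estimator itself. Let $R_n(h)$ be its risk, so that $R_n(\infty)$ is the risk of maximum likelihood, and let $\varepsilon$ be a weighted $L_1$ distance of the true density from its parametric approximant. Theorem 1 expands $R_n(h)-R_n(\infty)$ uniformly in $n$, in $h\ge h_0$ and in $\varepsilon\le\varepsilon_0$, for a class of losses that includes squared error and relative entropy. For large $h$, Theorem 2 reduces the expansion to
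$$
R_n(h)-R_n(\infty)\approx-t\Big(\nu_1+\frac{\sigma}{n}+\frac{\gamma}{n^2}\Big)+\frac{t^2\tau_2}{n}.\tag{1.2}
$$
The constant $\sigma$ differs in general from $\tau_1$, and $\gamma$ has no counterpart in (1.1). We give both in closed form for exponential families.

Under the further conditions stated in Section 4, the consequences are as follows.

- For $0<\alpha<1$ and $\nu_1>0$, the earlier bandwidth formula is valid for the actual estimator.
- For $\alpha>1$ and $\gamma\ne0$, it is not. The optimal bandwidth has order $n^{1/2}$ if $\gamma>0$, even when the model is true. There is essentially no gain if $\gamma<0$.
- For every $-1<\alpha<0$, for the Loader–Hjort–Jones version under squared error loss, some bandwidth tending to zero beats every bandwidth tending to infinity by an unbounded factor.

An example also shows that $\nu_1n+\tau_1$ can be negative.

Plug-in densities are known to be improvable at a true model by other means. See Komaki (1996), Kubokawa, Marchand and Strawderman (2015) and, for small samples, Byholt and Hjort (1996). Our question is when local likelihood achieves this. The proof uses functional expansions in the manner of von Mises (1947), applied to the derivative of the loss along a path from the likelihood equation to the local likelihood equation. This keeps a factor $h^{-2}$ in the remainder, apart from a term smaller than every power of $n^{-1}$.

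We assume more smoothness of the model, of $\xi$ and of $K$ than Park et al. (2006). We do not need a unique root or a fourth order expansion of $K$, and for the unscaled estimator the data may be unbounded. Bandwidths are non-random throughout, and we do not find the optimal rate for $h$ when $\alpha<0$.

Section 2 gives the assumptions and three lemmas. Section 3 contains the risk expansions, Section 4 the optimal bandwidth, and Section 5 a normal example. Technical proofs are in the appendix.

## 2. Preliminaries

Let $X_1,\dots,X_n$ be independent with density $g$ on $\mathcal X\subset\mathbb R^d$, and let $\{f(\cdot,\theta):\theta\in\Theta\}$, $\Theta\subset\mathbb R^p$, be the model. Dots denote derivatives in $\theta$, and $E_\theta$ is expectation under $f(\cdot,\theta)$. Write $u=\dot f/f$, $I=E_\theta uu^T$ and $K_h(v)=K(v/h)$. The estimating function of Eguchi and Copas (1998) is
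$$
\psi_h(x,y,\theta)=K_h(x-y)u(y,\theta)-\xi\{K_h(x-y),E_\theta K_h(x-X)\}\,E_\theta\{K_h(x-X)u(X,\theta)\},
$$
with $\psi_\infty=u$. The U-, C- and T-versions take $\xi(v_1,v_2)$ equal to $1$, $(1-v_1)/(1-v_2)$ and $v_1/v_2$, respectively.

Let $\hat\theta$ maximize the likelihood over $\Theta$. Let $\hat\theta_h(x)$ be a root in $\Theta$ of $\sum_i\psi_h(x,X_i,\theta)=0$ nearest to $\hat\theta$, chosen measurably. If there is no root, or if $h=\infty$, put $\hat\theta_h(x)=\hat\theta$. The unscaled estimator is $\hat f_h(x)=f(x,\hat\theta_h(x))$ and the scaled estimator is $\hat f_h/\int\hat f_h$.

Fix $h_0>0$, a compact set $S\subset\mathcal X$, and a compact subset $\Theta_0$ of the interior of $\Theta$. *For the scaled estimator we always assume that $\mathcal X$ is compact and $S=\mathcal X$.* Constants $c,C>0$ may depend on these fixed objects, on the loss and on the constants in the assumptions. They do not otherwise depend on $n$, $h$ or $g$.

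**Assumptions.**

(A1) $E_\theta\,\xi\{K_h(x-X),E_\theta K_h(x-X)\}=1$ for all $x,\theta,h$. Also $\xi(1-yz,1-z)=\Xi(y,z)$ for $0<z<1$ and $0\le y\le1/z$, where $\Xi$ is six times continuously differentiable on $[0,\infty)\times[0,1)$. The function $\Xi$ and these derivatives are bounded by a multiple of a fixed power of $1+y$, locally uniformly in $z$.

(A2) $0\le K\le1$, $K(v)<1$ for $v\ne0$, and $K(v)=1-\kappa_2\|v\|^2+o(\|v\|^2)$ as $v\to0$, with $\kappa_2>0$. Moreover $|K(v)-K(v')|\le C(\|v\|+\|v'\|)\|v-v'\|$.

(A3) $\Theta$ is compact and convex, and $\mathcal X$ is the closure of an open set. The model is identifiable, and $f$ is positive and continuous on $\mathcal X\times\Theta$. The $\theta$-derivatives of $\log f(y,\theta)$ of orders one to seven are jointly continuous and bounded by a polynomial in $\|y\|$. For all $k$, $\int\|y\|^k\sup_\theta f(y,\theta)\,dy<\infty$.

(A4) The matrix $I_h(x,\theta)=E_\theta\{\psi_h(x,X,\theta)u(X,\theta)^T\}$ satisfies $v^TI_hv\ge c\|v\|^2$ for $x\in S$, $\theta\in\Theta_0$ and $h_0\le h\le\infty$.

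The three versions satisfy (A1), with $\Xi=1$, $y$ and $(1-yz)/(1-z)$. By Lemma 1 below, (A4) holds for large $h_0$ whenever $I$ is nonsingular.

For the three versions, (A4) holds for every $h_0$ if $1,u_1,\dots,u_p$ are linearly independent on each open subset of $\mathcal X$. Indeed, $I_h=E_\theta K_huu^T$ for the U-version. The C-version adds a nonnegative definite matrix to this. For the T-version, $I_h$ is a positive multiple of the covariance of $u$ under the density proportional to $K_hf$.

Put $t=\kappa_2h^{-2}$ and $\xi_0(y)=\Xi(y,0)$.

**Lemma 1.** *Under (A1)–(A3), for $x\in S$ and $h_0\le h\le\infty$ we have $\psi_h=u+ta_h$, where $E_\theta a_h(x,X,\theta)=0$ and*
$$
a_\infty(x,y,\theta)=-\|x-y\|^2u(y,\theta)+\xi_0\Big(\frac{\|x-y\|^2}{E_\theta\|x-X\|^2}\Big)E_\theta\{\|x-X\|^2u(X,\theta)\}.
$$
*There is an $m$, depending only on the model and $\xi$, with the following property. After division by $(1+\|y\|)^m$, the $\theta$-derivatives of $u$ and $a_h$ of orders zero to five are bounded, Lipschitz in $(x,\theta)$ and continuous in $t$, uniformly in all the variables.*

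**Proof.** Let $k_h=\{1-K_h(x-y)\}/t$, $k_\infty=\|x-y\|^2$ and $\bar k_h=E_\theta k_h(x,X)$. Since $E_\theta u=0$, we may take
$$
a_h=-k_hu+\Xi(k_h/\bar k_h,\,t\bar k_h)\,E_\theta(k_hu).
$$
By (A2), $k_h$ is jointly continuous in $(t,x,y)$, including at $t=0$. It is bounded by $C(1+\|y\|)^2$ and is Lipschitz in $x$ with constant $C(1+\|y\|)$. The continuous functions $\bar k_h$ and $1-t\bar k_h=E_\theta K_h$ are positive on the compact range of $(t,x,\theta)$, so they are bounded away from zero.

The chain rule now gives the bounds with some exponent $m-1$. Continuity in $t$ is uniform on compact sets of $y$, and the extra power of $1+\|y\|$ makes it uniform on $\mathcal X$. Finally, $E_\theta a_h=0$ follows from (A1) for $t>0$, and by dominated convergence for $t=0$. ∎

For a signed measure $\mu$ write $\mu\chi=\int\chi\,d\mu$ and $\|\mu\|_k=\int(1+\|y\|)^k\,d|\mu|$. We identify a measure with its density.

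(A5) $g=f_\infty+\delta$, where $f_\infty=f(\cdot,\theta_\infty)$, $\theta_\infty\in\Theta_0$ and $\int u(\cdot,\theta_\infty)g=0$. The distance $\varepsilon=\|\delta\|_{3m}$ is at most a sufficiently small constant $\varepsilon_0$. Also $\int\|y\|^kg\le c_k$ for all $k$, where $(c_k)$ is a fixed sequence.

When $\mathcal X$ is compact, the $L_2$ condition of Park et al. (2006) implies $\varepsilon=O(n^{-(1+\alpha)/2})$.

Let $F$ be the distribution with density $f_\infty$, let $P_n$ be the empirical distribution, and put $\Delta=P_n-F$. We write $E_F$ for expectation under $F$, and $E_\delta\chi=\int\chi(y)\delta(y)\,dy$. An omitted parameter value is $\theta_\infty$.

For $\mu$ of total mass zero, let $|\mu|_h$ be the supremum of $\|\mu\chi\|$ over the derivatives $\chi$ in Lemma 1 and over $(x,\theta)\in S\times\Theta$. Thus $|\mu|_h\le C\|\mu\|_m$. We join the likelihood equation to the local likelihood equation by
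$$
(F+\mu)\{u(\cdot,\theta)+s\,a_h(x,\cdot,\theta)\}=0,\qquad0\le s\le t.\tag{2.1}
$$

**Lemma 2.** *Assume (A1)–(A5). There are $r_0,\rho_0>0$ such that, if $|\mu|_h\le\rho_0$, then (2.1) has exactly one root $\theta(x,s,\mu)$ within distance $r_0$ of $\theta_\infty$. It satisfies $\theta(x,s,0)=\theta_\infty$ and*
$$
\|\partial_s^i\partial_\lambda^j\,\theta(x,s,\lambda\mu)\|\le C|\mu|_h^j\qquad(i\le1,\ j\le4,\ 0\le\lambda\le1).\tag{2.2}
$$
*If $|\Delta|_h\le\rho_0$, then $\hat\theta=\theta(x,0,\Delta)$ and $\hat\theta_h(x)=\theta(x,t,\Delta)$ for all $x\in S$.*

**Lemma 3.** *Assume (A1)–(A5) and put $\rho=|\Delta|_h$. For every $k$,*
$$
E\rho^k\le C_k(\varepsilon+n^{-1/2})^k,\qquad P(\rho>\rho_0)\le C_kn^{-k}.
$$

## 3. Risk analysis

Let $\hat g$ be either of the two estimators. Its risk is
$$
R_n(h)=E\int_S\int_{g(x)}^{\hat g(x)}2\omega(x,v)\{v-g(x)\}\,dv\,dx.
$$
Here $\omega\ge0$ is measurable and has four continuous derivatives in $v>0$. We assume that $\omega$ and these derivatives are bounded for $x\in S$ and $v$ in compact subsets of $(0,\infty)$.

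The choice $\omega(x,v)=w(x)$ gives the mean integrated weighted squared error. For the scaled estimator, $\omega=1/(2v)$ gives the Kullback–Leibler risk. In general we put $w(x)=\omega(x,f_\infty(x))$. By $R_n(h)-R_n(\infty)$ we mean the expected difference of the two losses, which is always finite.

The leading terms depend on the change in the influence function caused by localization. For a function $\chi$ with $E_\theta\chi=0$, put $\chi^\perp=\chi-E_\theta(\chi u^T)I^{-1}u$. Since $I_h=I+tE_\theta(a_hu^T)$, this change is
$$
\ell_h(x,y)=\dot f(x)^T\{I_h^{-1}\psi_h(x,y)-I^{-1}u(y)\}=t\,\dot f(x)^TI_h^{-1}a_h^\perp(x,y).\tag{3.1}
$$
For the scaled estimator, replace $\ell_h(x,y)$ by $\ell_h(x,y)-f_\infty(x)\int\ell_h(x',y)\,dx'$. Define
$$
B_h(\delta)=\int_S\{(E_\delta\ell_h)^2-2\delta(x)E_\delta\ell_h\}\,w\,dx,\qquad V_h=\int_S(E_F\ell_h^2)\,w\,dx.
$$

The remaining terms come from the nonlinearity of the estimator. Let $\Phi(x,s,\mu)=f(x,\theta(x,s,\mu))$, divided by its integral in the scaled case. Put
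$$
W(x,s,\mu)=2\omega(x,\Phi)\,\partial_s\Phi,\qquad\Gamma(s,\mu)=\int_S(\Phi-f_\infty)W\,dx.
$$
Both $\Phi-f_\infty$ and $W$ vanish at $\mu=0$. Let $\Phi_j$ and $W_j$, $j=1,2,3$, be the coefficients of $\lambda^j$ when $\mu$ is replaced by $\lambda\mu$. Put $\Gamma_j=\sum_{i=1}^{j-1}\int_S\Phi_iW_{j-i}\,dx$ for $j=2,3,4$.

Implicit differentiation of (2.1) shows that these are homogeneous polynomials of degree $j$ in the integrals $\mu\chi$, with $\chi$ as in Lemma 1, integrated where necessary over variables in $S$. Their coefficients are polynomials in $s$, the moments $F\chi$, the derivatives of $f$ and $\omega$, and the inverse of $I+sE_F(a_hu^T)$. This inverse is bounded, by (A4).

We use the same symbols for the associated symmetric $j$-linear forms. By Lemma 1,
$$
|W_j(x;\mu_1,\dots,\mu_j)|,\ \ |\Gamma_j(\mu_1,\dots,\mu_j)|\ \le\ C\prod_i\|\mu_i\|_m.\tag{3.2}
$$
As $h\to\infty$, the forms converge in the corresponding operator norm to their values at $h=\infty$, $s=0$. The convergence is uniform in $s\le t$, $x$ and $\theta_\infty$.

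Let $M_y$ be the unit mass at $y$ minus $F$. Write $M=M_X$ and $M'=M_{X'}$ for independent $X$ and $X'$. Define $L_{1,h}$ and $L_{2,h}$ as the averages over $0\le s\le t$ of
$$
\begin{aligned}
L_1(s)&=E_\delta\Gamma_2(M,M)+3E_F\Gamma_3(\delta,M,M)-\int_S\delta(x)\,E_FW_2(x;M,M)\,dx,\\
L_2(s)&=E_F\Gamma_3(M,M,M)+3E_F\Gamma_4(M,M,M',M').
\end{aligned}\tag{3.3}
$$
For $h=\infty$ they are the values at $s=0$. Then $L_{1,h}$ is linear in $\delta$ and is $O(\varepsilon)$, while $L_{2,h}$ is bounded and does not involve $\delta$.

**Theorem 1.** *Assume (A1)–(A5). For either estimator and every $N$, uniformly in $n\ge1$, $h_0\le h\le\infty$ and $g$,*
$$
R_n(h)-R_n(\infty)=B_h(\delta)+\frac{V_h}{n}+t\Big(\frac{L_{1,h}}{n}+\frac{L_{2,h}}{n^2}\Big)+O\Big\{t\,(\varepsilon+n^{-1/2})(\varepsilon+n^{-1})^2+n^{-N}\Big\}.
$$

Next we let $h$ grow. Put $Z(x,y,\theta)=-\dot f(x,\theta)^TI^{-1}a_\infty(x,y,\theta)$. For the scaled estimator, replace it by $Z-f(x,\theta)\int Z(x',y,\theta)\,dx'$. Define
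$$
\nu_1=-2\int_S\delta(x)(E_\delta Z)\,w\,dx,\qquad\tau_2=\int_SE_F(Z^\perp)^2\,w\,dx,\qquad\sigma=-L_{1,\infty},\qquad\gamma=-L_{2,\infty}.
$$
For squared error loss, $\nu_1$ and $\tau_2$ agree with the constants in (1.1) up to $O(\varepsilon^3)$ and $O(\varepsilon)$, respectively.

**Theorem 2.** *Assume (A1)–(A5). Let $n\to\infty$, $h\to\infty$ and $\varepsilon\to0$, at arbitrary rates. For either estimator and every $N$, uniformly in $g$,*
$$
R_n(h)-R_n(\infty)=-t\Big(\nu_1+\frac\sigma n+\frac\gamma{n^2}\Big)+\frac{t^2\tau_2}{n}+o\Big\{t(\varepsilon+n^{-1})^2+\frac{t^2}{n}\Big\}+O(n^{-N}).
$$

The coefficient of $t$ is a quadratic form in the pair $(\delta,n^{-1})$. The reason is that the estimator has two sources of bias: misspecification, of order $\varepsilon$, and nonlinearity, of order $n^{-1}$. A linearization discards the second, which is the larger when $\varepsilon=o(n^{-1})$. All four constants depend on $\xi$ only through $\xi_0$.

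**Proof of Theorem 1.** Let $D$ be the difference of the two losses. On $\{\rho\le\rho_0\}$, Lemma 2 shows that the estimators with bandwidths $\infty$ and $h$ are $\Phi(\cdot,0,\Delta)$ and $\Phi(\cdot,t,\Delta)$. Hence
$$
D=\int_0^t\Big\{\Gamma(s,\Delta)-\int_S\delta(x)W(x,s,\Delta)\,dx\Big\}\,ds.
$$
The function $\Phi$ is bounded above and away from zero. By (2.2), the third order Taylor expansions of $\Phi-f_\infty$ and $W$ have remainders $O(\rho^4)$, and their terms of degree $j$ are $O(\rho^j)$. Therefore, on this event,
$$
D=\int_0^t\Big\{\Gamma_2+\Gamma_3+\Gamma_4-\int_S\delta\,(W_1+W_2)\,dx\Big\}(\Delta)\,ds+O\{t(\rho^5+\varepsilon\rho^3)\}.\tag{3.4}
$$

Both estimators always take values on $S$ in a fixed compact subset of $(0,\infty)$, so $D$ is bounded. By homogeneity, the explicit term in (3.4) is always $O(1+\rho^4)$. Lemma 3 and the Cauchy–Schwarz inequality show that both contribute $O(n^{-N})$ on $\{\rho>\rho_0\}$. By Lemma 3 again, the remainder in (3.4) has expectation $O(te)$, where
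$$
e=(\varepsilon+n^{-1/2})(\varepsilon+n^{-1})^2.
$$

It remains to take the expectation of the explicit term. We have $\Delta=n^{-1}\sum_iM_{X_i}$ and $EM_{X_i}=\delta$. Expand each multilinear form as a sum over indices. An index that occurs only once may be replaced by $\delta$. For an index that occurs two or three times, write the expectation under $g$ as $E_F+E_\delta$. The part with $E_\delta$ gains a factor $O(\varepsilon)$, by (3.2) and the definition of $\varepsilon$. Counting the patterns of equal indices gives
$$
\begin{aligned}
EW_1(\Delta)&=W_1(\delta),\\
EW_2(\Delta)&=n^{-1}E_FW_2(M,M)+O(\varepsilon^2+\varepsilon/n),\\
E\Gamma_2(\Delta)&=\Gamma_2(\delta)+n^{-1}(E_F+E_\delta)\Gamma_2(M,M)+O(\varepsilon^2/n),\\
E\Gamma_3(\Delta)&=3n^{-1}E_F\Gamma_3(\delta,M,M)+n^{-2}E_F\Gamma_3(M,M,M)+O(\varepsilon^3+\varepsilon^2/n+\varepsilon/n^2),\\
E\Gamma_4(\Delta)&=3n^{-2}E_F\Gamma_4(M,M,M',M')+O(\varepsilon^4+\varepsilon^2/n+\varepsilon/n^2+n^{-3}).
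\end{aligned}
$$
In (3.4) the error for $W_2$ is multiplied by $\int_S|\delta|\le\varepsilon$. All the errors are then $O(e)$. Comparing with (3.3), we obtain
$$
\begin{aligned}
ED={}&\int_0^t\Big\{\Gamma_2(\delta)-\int_S\delta\,W_1(\delta)\,dx+\frac{E_F\Gamma_2(M,M)}{n}\Big\}\,ds\\
&+t\Big(\frac{L_{1,h}}n+\frac{L_{2,h}}{n^2}\Big)+O(te+n^{-N}).
\end{aligned}\tag{3.5}
$$

Finally, put $\ell^0(x,y)=\dot f(x)^TI^{-1}u(y)$. The linear form $\Phi_1(\mu)$ equals $\mu\ell^0$ at $s=0$ and $\mu(\ell^0+\ell_h)$ at $s=t$. This also holds in the scaled case, because $\int\dot f\,dx=0$. Since $W_1=2w\,\partial_s\Phi_1$,
$$
\int_0^tW_1(\mu)\,ds=2w\,\mu\ell_h,\qquad\int_0^t\Gamma_2(\mu)\,ds=\int_S\{(\mu\ell_h)^2+2(\mu\ell_h)(\mu\ell^0)\}\,w\,dx.
$$
Now $E_\delta\ell^0=0$ by (A5), and $E_F\ell_h=E_F(\ell_h\ell^0)=0$ by (3.1). So the integral in (3.5) equals $B_h(\delta)+V_h/n$. ∎

**Proof of Theorem 2.** By (3.1) and Lemma 1, $(1+\|y\|)^{-m}|t^{-1}\ell_h+Z^\perp|\to0$ uniformly. Since $E_\delta Z^\perp=E_\delta Z$, it follows that
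$$
B_h(\delta)=-t\nu_1+o(t\varepsilon^2),\qquad V_h=t^2\tau_2+o(t^2).
$$
The convergence of the forms, noted after (3.2), gives $L_{1,h}=-\sigma+o(\varepsilon)$ and $L_{2,h}=-\gamma+o(1)$. Substitute these into Theorem 1. ∎

For exponential families the new constants take a simple form. The estimators are invariant under reparametrization, so we may use the mean value parameter.

**Proposition 1.** *Assume (A1)–(A5). Let the model be a full exponential family with sufficient statistic $z$, parametrized by $\theta=E_\theta z(X)$. Put $\Sigma=I^{-1}$ and*
$$
\zeta(x,y,\theta)=2\omega(x,f(x,\theta))Z^\perp(x,y,\theta),\qquad b_0=\tfrac12\operatorname{tr}(\Sigma\ddot f),\qquad b_1=-\tfrac12E_\theta(\zeta\,u^T\Sigma u).
$$
*Then, at $\theta=\theta_\infty$,*
$$
\gamma=\int_S\big(b_0b_1+\dot f^T\Sigma\dot b_1\big)\,dx,\qquad\sigma=\int_S\big\{\dot f^T\Sigma\,E_\delta(u\zeta+\dot\zeta)+b_0E_\delta\zeta-\delta(x)b_1\big\}\,dx.
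$$

## 4. Comparison and optimal bandwidth

We first consider densities within $o(n^{-1/2})$ of the model. We need the nondegeneracy condition
$$
V_h\ge ct^2\qquad(h\ge h_0,\ \theta_\infty\in\Theta_0).\tag{4.1}
$$
By continuity, (4.1) holds if $\tau_2>0$ and $V_h>0$ for all finite $h\ge h_0$, throughout $\Theta_0$. For large $h_0$, positivity of $\tau_2$ is enough. Put
$$
q_n=\nu_1+\frac\sigma n+\frac\gamma{n^2},\qquad e_n=\varepsilon+\frac1n,\qquad G_n=\sup_{h_0\le h\le\infty}\{R_n(\infty)-R_n(h)\}.
$$

**Theorem 3.** *Assume (A1)–(A5) and (4.1), and let $g=g_n$ satisfy $n\varepsilon^2\to0$.*

(a) *If $\liminf q_n/e_n^2>0$, then $G_n\sim nq_n^2/(4\tau_2)$. A sequence $h_n\ge h_0$ attains this gain asymptotically if and only if*
$$
h_n\sim h_{opt}=\Big(\frac{2\kappa_2\tau_2}{\nu_1n+\sigma+\gamma/n}\Big)^{1/2}.\tag{4.2}
$$

(b) *If $\limsup q_n/e_n^2<0$, then $G_n=O(n^{-N})$ for every $N$.*

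**Proof.** Let $\eta>0$. By Theorem 2 there is a $t_1>0$ such that, for $t\le t_1$ and large $n$,
$$
\big|R_n(\infty)-R_n(h)-tq_n+t^2\tau_2/n\big|\le\eta\,(te_n^2+t^2/n)+Cn^{-N}.\tag{4.3}
$$
For $t\ge t_1$, Theorem 1 and (4.1) give $n\{R_n(h)-R_n(\infty)\}=V_h+o(1)>0$, uniformly. So these bandwidths give no gain. Since $\tau_2\ge c$, taking $\eta$ small in (4.3) proves (b).

For (a), take $N=4$ and write $t=ne_n^2y$. Note that $ne_n^2\to0$ and $ne_n^4\ge n^{-3}$. By (4.3), the gain divided by $ne_n^4$ equals
$$
y\,q_n/e_n^2-\tau_2y^2
$$
with an error of at most $\eta(y+y^2)+o(1)$. Both coefficients of this parabola are bounded away from zero and infinity. As $\eta$ is arbitrary, the maximum and the near-maximizers are asymptotically those of the parabola. ∎

Now suppose that $f_\infty$ is fixed and that $\delta=n^{-(1+\alpha)/2}\delta_0$ for a fixed function $\delta_0$. Write $\nu_1(\delta_0)$ and $\sigma(\delta_0)$ for the constants evaluated at $\delta_0$. Under its conditions, Theorem 3 gives the following.

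(i) $0<\alpha<1$: if $\nu_1(\delta_0)>0$, then $h_{opt}\asymp n^{\alpha/2}$ and $G_n\asymp n^{-1-2\alpha}$.

(ii) $\alpha=1$: if $\nu_1(\delta_0)+\sigma(\delta_0)+\gamma>0$, then $h_{opt}\asymp n^{1/2}$ and $G_n\asymp n^{-3}$.

(iii) $\alpha>1$, or $\delta=0$: if $\gamma>0$, then $h_{opt}\sim(2\kappa_2\tau_2n/\gamma)^{1/2}$ and $G_n\sim\gamma^2/(4\tau_2n^3)$.

In each case, if the stated quantity is negative, then $G_n$ is smaller than every power of $n^{-1}$. Case (i) confirms the formula of Park et al. (2006) for the actual estimator. Case (iii) replaces their orders $n^{(1+\alpha)/4}$ for the bandwidth and $n^{-(2+\alpha)}$ for the gain.

Since Theorem 1 does not require $h\to\infty$, it also applies when $\alpha\le0$.

**Theorem 4.** *Assume (A1)–(A5) and take squared error loss. Let $f_\infty$ be fixed and $\delta=n^{-(1+\alpha)/2}\delta_0$, with $0<\int_S\delta_0^2w<\infty$.*

(a) *If $\alpha=0$, then $n\{R_n(h)-R_n(\infty)\}\to B_h(\delta_0)+V_h$, uniformly in $h\ge h_0$. If also $\nu_1(\delta_0)>0$, then $G_n\asymp n^{-1}$, and any sequence $h_n\ge h_0$ attaining this gain asymptotically is bounded for large $n$.*

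(b) *If $-1<\alpha<0$, then $R_n(h_n)/R_n(\infty)\to1$ whenever $h_n\to\infty$.*

(c) *Let $-1<\alpha<0$ and take the U-version. Suppose that (A4) holds for every $h_0$, that $K(v)=O(\|v\|^{-d-3})$ at infinity, that $u(\cdot,\theta_\infty)\ne0$ almost everywhere, and that $\int\delta_0^2/f_\infty<\infty$. Then $R_n(h_n)/R_n(\infty)\to0$ for some sequence $h_n\to0$.*

**Proof.** The limit in (a) is immediate from Theorem 1. As $h\to\infty$ it equals $-t\nu_1(\delta_0)+o(t)$. It therefore takes negative values and tends to zero, which proves the rest of (a).

Let $\alpha<0$. By Lemma 2, $\hat f_\infty-f_\infty=\Delta\ell^0+O(\rho^2)$ on $\{\rho\le\rho_0\}$. Here $\Delta\ell^0$ has mean zero and variance $O(n^{-1})$. With Lemma 3 this gives
$$
E\int_S(\hat f_\infty-f_\infty)^2w=O(n^{-1}+\varepsilon^4)=o(\varepsilon^2),
$$
so $R_n(\infty)\sim\int_S\delta^2w$. Theorem 1 then yields, uniformly in $h\ge h_0$,
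$$
\frac{R_n(h)}{R_n(\infty)}\to\frac{\int_S(E_{\delta_0}\ell_h-\delta_0)^2w}{\int_S\delta_0^2w}.\tag{4.4}
$$
Since $E_{\delta_0}\ell_h=O(t)$, (b) follows. In Section A.4 we show that, under the conditions of (c), the right side of (4.4) tends to zero as $h\to0$. Taking $h_n\to0$ slowly enough proves (c). ∎

In the setting of (c), a bandwidth tending to infinity is thus inferior for every $-1<\alpha<0$. Park et al. (2006) placed the transition from small to large bandwidths at a strictly negative value of $\alpha$. Their comparison used a small bandwidth risk that ignores the decrease of the bias with $\delta$.

## 5. A normal example

Take the model $N_d(\theta,\mathrm{Id})$, with $\theta$ in a compact convex set, and the unscaled U- or T-version with $K(x)=\exp(-\|x\|^2/2)$. Take squared error loss with $w$ the indicator of $S=\{\|x\|\le A\}$.

Assumptions (A1)–(A4) hold for every $h_0$. For finite $h$, the function $\psi_h$ is bounded in $y$ and $u$ is not. So $V_h>0$ by (3.1). Together with the value of $\tau_2$ below, this gives (4.1).

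Let $\phi$ be the standard normal density, and write $\bar x=x-\theta$, $\bar y=y-\theta$ and $w_j=\int_S\|\bar x\|^j\phi(\bar x)^2dx$. Then
$$
Z^\perp=\phi(\bar x)\{(\|\bar y\|^2-d-2)\,\bar x^T\bar y-2(\bar x^T\bar y)^2+2\|\bar x\|^2\},\qquad\tau_2=8w_4+2(d+2)w_2.
$$
On $S$, the functions in Proposition 1 are
$$
b_0=\tfrac12(\|\bar x\|^2-d)\phi(\bar x),\qquad b_1=4\|\bar x\|^2\phi(\bar x),\qquad\dot b_1=4(\|\bar x\|^2-2)\,\bar x\,\phi(\bar x).
$$
Put
$$
J_1=\int_Sb_0b_1=2(w_4-dw_2),\qquad J_2=\int_S\dot f^T\dot b_1=4(w_4-2w_2).
$$

Consider the direction $\delta(y)=\tfrac12v(\|\bar y\|^2-d)\phi(\bar y)$, which changes the variance by $v$. Then $\delta=vb_0$ and $E_\delta\zeta=-vb_1$. Differentiating the last identity in $\theta$, and using $E_\theta(\zeta u)=0$, gives $E_\delta(u\zeta+\dot\zeta)=-v\dot b_1$. Hence
$$
\nu_1=v^2J_1,\qquad\sigma=-v(2J_1+J_2),\qquad\gamma=J_1+J_2,
$$
and
$$
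q_n=(v-n^{-1})\{vJ_1-n^{-1}(J_1+J_2)\}.\tag{5.1}
$$
As $A\to\infty$, uniformly for $\theta\in\Theta_0$,
$$
J_1\to-J,\qquad J_1+J_2\to J,\qquad\tau_2\to3(4\pi)^{-d/2}d(d+2),\qquad\text{where }J=\tfrac12(4\pi)^{-d/2}d(d-2).
$$
The limit of (5.1) is $J(n^{-2}-v^2)$. We now fix a large $A$ and draw three conclusions.

*A gain at the true model.* Let $d\ge3$, so that $\gamma>0$ on $\Theta_0$. Take
$$
h^2=\frac{6(d+2)}{d-2}\,n,
$$
which does not depend on $\theta$. By Theorem 2, for all large $n$ the local likelihood estimator has smaller risk than maximum likelihood at every $N_d(\theta,\mathrm{Id})$ with $\theta\in\Theta_0$. The gain is asymptotic to a constant times $n^{-3}$. As $A\to\infty$, the constant tends to $(4\pi)^{-d/2}d(d-2)^2/\{48(d+2)\}$.

*The sign of $\nu_1n+\tau_1$.* Let $d\ge3$ and $g=N_d(\theta,(1+v)\mathrm{Id})$, with $v=n^{-(1+\alpha)/2}$ and $0<\alpha<1$. Then $\delta$ differs from the direction above by $O(v^2)$ in norm, so $\nu_1\sim v^2J_1<0$. Since $\tau_1=O(v)$ and $nv\to\infty$, the quantity $\nu_1n+\tau_1$ is eventually negative. This answers the question of Park et al. (2006) in the negative.

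*The skewed normal distribution.* Let $d=1$ and $g(y)=2\phi(y)\int_{-\infty}^{\beta y}\phi$, the density of Azzalini (1985), with $n\beta^4\to0$ and $0$ in the interior of $\Theta_0$. Then $\theta_\infty=(2/\pi)^{1/2}\beta(1+\beta^2)^{-1/2}$. Taylor expansion shows that $\delta$ is the direction above with $v=-2\beta^2/\pi$, up to $O(|\beta|^3)$ in norm.

Evaluate $J_1$ and $J_2$ at $\theta=0$. Then $J_1>0$, and $c_A=-(J_1+J_2)/J_1$ is positive and tends to one as $A\to\infty$. By (5.1),
$$
q_n=J_1\,(|v|+n^{-1})(|v|-c_An^{-1})+o(e_n^2).
$$
Theorem 3 therefore gives a sharp threshold.

- If $\liminf n\beta^2>\pi c_A/2$, the bandwidth (4.2) improves on maximum likelihood.
- If $\limsup n\beta^2<\pi c_A/2$, no $h\ge h_0$ gains more than $O(n^{-N})$, for any $N$.

The linearized analysis predicts a gain in both cases, since its constant $\tau_1$ equals $2|v|(w_4+3w_2)+o(v)>0$. The correct constant $\sigma$ satisfies $\sigma/v\to0$ as $\beta\to0$ and then $A\to\infty$.

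## Appendix

**A.1. Proof of Lemma 2.** Let $\Psi(\theta)$ be the left side of (2.1). For $\mu=0$, Lemma 1 gives $\Psi(\theta_\infty)=0$. Differentiating $E_\theta(u+sa_h)=0$ gives
$$
-\dot\Psi(\theta_\infty)=I+sE_F(a_hu^T),
$$
a convex combination of $I$ and $I_h$.

By (A4) and Lemma 1 we can choose $r_0$ and $\rho_0$ with two properties. The ball of radius $r_0$ about $\theta_\infty$ lies in the interior of $\Theta$. On this ball, $-v^T\dot\Psi v\ge c\|v\|^2$ whenever $|\mu|_h\le\rho_0$. So $\Psi$ has at most one zero in the ball. Also
$$
(\theta-\theta_\infty)^T\Psi(\theta)\le|\mu|_h\,C\|\theta-\theta_\infty\|-c\|\theta-\theta_\infty\|^2.
$$
By Brouwer's theorem there is a zero within $C|\mu|_h$ of $\theta_\infty$. We reduce $\rho_0$ so that this distance is less than $r_0/4$.

For (2.2), write $\lambda\mu=\lambda'\mu'$, with $|\mu'|_h=1$ and $\lambda'=\lambda|\mu|_h$. The case $|\mu|_h=0$ is trivial. As a function of $(s,\lambda',\theta)$, the left side of (2.1) has bounded derivatives up to order five, and its Jacobian in $\theta$ has a bounded inverse. By the implicit function theorem, the root has bounded derivatives in $(s,\lambda')$ up to order five. Returning to $\lambda$ gives (2.2).

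By identifiability and compactness, $F\{\log f_\infty-\log f(\cdot,\theta)\}\ge c$ when $\|\theta-\theta_\infty\|\ge r_0$. By convexity of $\Theta$,
$$
|\Delta\{\log f_\infty-\log f(\cdot,\theta)\}|\le C|\Delta|_h.
$$
So for small $\rho_0$, the estimator $\hat\theta$ lies in the ball and equals $\theta(x,0,\Delta)$. The root $\theta(x,t,\Delta)$ is within $r_0/2$ of $\hat\theta$, whereas any other root is at distance more than $3r_0/4$. Hence $\hat\theta_h(x)=\theta(x,t,\Delta)$. ∎

**A.2. Proof of Lemma 3.** Let $G$ be the distribution of $X_1$. Then $\rho\le C\varepsilon+|P_n-G|_h$. For a component $\chi$ of one of the derivatives in Lemma 1, put $Y(x,\theta)=n^{1/2}(P_n-G)\chi$. By Lemma 1, (A5) and the Marcinkiewicz–Zygmund inequality, $Y$ is bounded and Lipschitz in $(x,\theta)$ in every $L_k$ norm, with constants free of $n$, $h$ and $g$.

We use the chaining inequality (van der Vaart and Wellner, 1996, Corollary 2.2.5). It implies that a continuous process on a bounded subset of $\mathbb R^l$, which is bounded and Lipschitz in $L_k$ for some $k>l$, has a supremum bounded in $L_k$. The bound depends only on $k$, $l$, the diameter of the set and those two constants.

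Thus $E|P_n-G|_h^k\le C_kn^{-k/2}$ for every $k$, which gives the first assertion. The second follows from Markov's inequality once $C\varepsilon_0\le\rho_0/2$. ∎

**A.3. Proof of Proposition 1.** Here $u=I(z-\theta)$. For $P=F+\mu$, the root of (2.1) at $s=0$ is $Pz$. At this root $Pu=0$ and $-P\dot u=I$. Hence, at $h=\infty$ and $s=0$,
$$
\Phi=f(x,Pz),\qquad U:=-W=P\zeta(x,\cdot,Pz).
$$
The constants $\sigma$ and $\gamma$ are given by (3.3) with $U$ in place of $W$.

For all $\theta$, $E_\theta\zeta=0$ and $E_\theta(\zeta u)=0$. Put $H=E_\theta(\zeta uu^T)$. As $\dot u$ is affine in $z$, we also have $H=\int\zeta\,\ddot f(y,\theta)\,dy$. Differentiating the two identities gives
$$
E_\theta\dot\zeta=0,\qquad E_\theta(\dot\zeta u^T)=-H,\qquad E_\theta\ddot\zeta=H.
$$
Write $\bar z=\mu z$. Then
$$
\Phi_1=\dot f^T\bar z,\qquad\Phi_2=\tfrac12\bar z^T\ddot f\bar z,\qquad U_1=\mu\zeta,\qquad U_2=(\mu\dot\zeta)^T\bar z+\tfrac12\bar z^TH\bar z.
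$$
In particular $E_F\Phi_2(M,M)=b_0$ and $E_FU_2(M,M)=-\frac12\operatorname{tr}(H\Sigma)=b_1$.

We compute the integrands in $x$, starting with $\sigma$. The first term of $L_1$ gives $\dot f^T\Sigma E_\delta(u\zeta)$. The second is the coefficient of $\lambda$ in $E_F(\Phi_1U_2+\Phi_2U_1)(M+\lambda\delta)$. Since $E_\delta z=0$, this equals $\dot f^T\Sigma E_\delta\dot\zeta+b_0E_\delta\zeta$. The third term gives $-\delta(x)b_1$.

We turn to $\gamma$. By the formula for Gaussian fourth moments, $3E_F\Gamma_4(M,M,M',M')$ is the mean of $\Gamma_4(\mu)$ when the integrals $\mu\chi$ are centered Gaussian with the covariances of $M\chi$. For such a $\mu$, the variable $\mu\zeta$ is independent of $\bar z$, so $\Phi_3U_1$ has mean zero. Also $E(U_2\mid\bar z)=-\frac12\bar z^TH\bar z$, so $\Phi_2U_2$ has mean
$$
b_0b_1-\tfrac12\operatorname{tr}(\ddot f\Sigma H\Sigma).
$$
The trace is cancelled by the third moment term $E_F(\Phi_2U_1)(M)=\frac12\operatorname{tr}(\ddot f\Sigma H\Sigma)$.

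The remaining terms, those from $\Phi_1U_2$ and $\Phi_1U_3$, add up to
$$
\dot f^T\Sigma\,\big[E_F\{u(X)U_2(M,M)\}+3E_FU_3(\dot F,M,M)\big],
$$
where $\dot F=E_F\{u(X')M'\}$ has density $\dot f$.

The bracket is the derivative of $b_1=E_\theta U_2(M,M)$ in $\theta$. Differentiating the law of $X$ gives its first term. Differentiating the base point $F$, at which $U_2$ is half the second derivative of $P\mapsto P\zeta(x,\cdot,Pz)$, gives its second term. Differentiating the centering in $M$ gives nothing, because $E_FM=0$. ∎

**A.4. Completion of the proof of Theorem 4(c).** We combine a uniform bound with convergence on a dense set, as in the consistency proof of Stone (1977). For $r\in L_2(F)$ put
$$
\Pi_hr(x)=u(x)^TI_h(x)^{-1}\int K_h(x-y)u(y)r(y)\,dF(y).
$$
For the unscaled U-version, $E_{\delta_0}\ell_h=f_\infty\Pi_h(\delta_0/f_\infty)$. It suffices to show that $\int_S(\Pi_hr-r)^2dF\to0$ for every $r\in L_2(F)$. This also covers the scaled estimator, since $\int\delta_0=0$.

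Put $\Lambda_h(x)=u(x)^TI_h(x)^{-1}u(x)$. By the Cauchy–Schwarz inequality,
$$
\{\Pi_hr(x)\}^2\le\Lambda_h(x)\int K_h(x-y)r(y)^2\,dF(y).\tag{A.1}
$$
Partition $\mathbb R^d$ into cubes $Q$ of side $ch$, with $c$ so small that $K_h(x-y)\ge1/2$ for $x,y\in Q$. Let $I_Q=\int_Quu^TdF$. For $x\in Q\cap S$ we have $I_h(x)\ge I_Q/2$. By (A4), it follows that $I_h(x)\ge(I_Q+\eta\,\mathrm{Id})/4$ for some $\eta=\eta(h)>0$. Therefore
$$
\int_{Q\cap S}\Lambda_h\,dF\le4\operatorname{tr}\{(I_Q+\eta\,\mathrm{Id})^{-1}I_Q\}\le4p.\tag{A.2}
$$
The decay of $K$ gives, for every $y$,
$$
\sum_Q\sup_{x\in Q}K_h(x-y)\le C,\qquad\sum_Q\sup_{x\in Q}K_h(x-y)\|x-y\|^2\le Ch^2.\tag{A.3}
$$
Combining (A.1), (A.2) and the first bound in (A.3), we get $\int_S(\Pi_hr)^2dF\le C\int r^2dF$, with $C$ free of $h$.

Now let $r=\vartheta^Tu$, where $\vartheta$ is a smooth vector function with compact support. Since $\Pi_h$ reproduces linear combinations of the components of $u$,
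$$
\Pi_hr(x)-r(x)=\Pi_h\big[\{\vartheta(\cdot)-\vartheta(x)\}^Tu\big](x).
$$
By (A.1), (A.2) and the second bound in (A.3), $\int_S(\Pi_hr-r)^2dF=O(h^2)$.

These functions are dense in $L_2(F)$. Indeed, a function $r'$ orthogonal to all of them satisfies $r'u=0$ almost everywhere, and so vanishes. The uniform bound on $\Pi_h$ extends the convergence to every $r\in L_2(F)$. ∎

## References

Azzalini, A. (1985). A class of distributions which includes the normal ones. *Scand. J. Statist.* **12**, 171–178.

Byholt, M. and Hjort, N. L. (1996). Sometimes nonparametrics beat parametrics, even when the model is right. University of Oslo; arXiv:2603.18590.

Copas, J. B. (1995). Local likelihood based on kernel censoring. *J. Roy. Statist. Soc. Ser. B* **57**, 221–235.

Eguchi, S. and Copas, J. (1998). A class of local likelihood methods and near-parametric asymptotics. *J. Roy. Statist. Soc. Ser. B* **60**, 709–724.

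Hjort, N. L. and Jones, M. C. (1996). Locally parametric nonparametric density estimation. *Ann. Statist.* **24**, 1619–1647.

Komaki, F. (1996). On asymptotic properties of predictive distributions. *Biometrika* **83**, 299–313.

Kubokawa, T., Marchand, É. and Strawderman, W. E. (2015). On predictive density estimation for location families under integrated squared error loss. *J. Multivariate Anal.* **142**, 57–74.

Loader, C. R. (1996). Local likelihood density estimation. *Ann. Statist.* **24**, 1602–1618.

Naito, K. and Penev, S. (2021). Regression using localised functional Bregman divergence. *Electron. J. Statist.* **15**, 6544–6585.

Park, B. U., Kim, W. C. and Jones, M. C. (2002). On local likelihood density estimation. *Ann. Statist.* **30**, 1480–1495.

Park, B. U., Lee, Y. K., Kim, T. Y., Park, C. and Eguchi, S. (2006). On local likelihood density estimation when the bandwidth is large. *J. Statist. Plann. Inference* **136**, 839–859.

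Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5**, 595–620.

Suzuki, T. (2009). Geometric characterization of local estimator on manifold. Technical Report METR 2009-50, University of Tokyo.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

von Mises, R. (1947). On the asymptotic distribution of differentiable statistical functions. *Ann. Math. Statist.* **18**, 309–348.
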